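# On the Number of Steps Needed by Deterministic Newton and Trust Region Methods on Non-Convex Problems with Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior point methods converge superlinearly near a regular solution. We show that reaching this region can be very expensive when the problem is non-convex and nearly degenerate. We consider all deterministic methods that access the Hessian only through exact products, Newton systems and globally solved trust region subproblems, with arbitrary diagonal shifts, diagonal scalings and working sets. For each such method and each $T$ we construct a bound constrained quadratic program on which $T$ steps do not halve the error. It has $O(T^4)$ variables, a unique KKT point and uniform quadratic growth. When the dimension is unrestricted, this yields matching upper and lower bounds: $\Theta(\epsilon^{-2})$ steps to reduce the projected gradient to $\epsilon$, and $\Theta(\mu^{-1})$ steps to solve a barrier problem with parameter $\mu$. For methods that use only products and Newton systems we also prove a lower bound of order $n^{2/3}$ in $n$ variables, which exceeds the $O(\sqrt n\log n)$ bound of the convex case.

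*Key words:* interior point method, trust region method, non-convex optimization, near-degeneracy, lower complexity bounds.

## 1. Introduction

Interior point methods for the nonlinear program

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\quad g(x)\le 0 \tag{1.1}$$

are attractive because each step requires only linear algebra, and because few steps are needed near a solution. Byrd, Liu and Nocedal [4] made the second property precise for an idealization of the algorithm of [3]. Under linear independence, second order sufficiency and strict complementarity, one primal-dual step eventually solves each barrier problem, and convergence is superlinear. Their estimate contracts an error of size $R$ only when $MR$ is small, where $M$ bounds the inverse of the primal-dual Jacobian. They end by proposing to study the effect of near-degeneracy, which makes $M$ large.

Later work sharpened the rate [9], relaxed linear independence [18], and examined the loss of strict complementarity in monotone problems [12]. These results are asymptotic, and do not say how many steps are needed while $MR$ is large. On a convex problem with bounds and quadratic growth, gradient projection halves the error in a number of steps that is independent of $M$ [14]. We will show that without convexity no method in a broad class has this property.

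It suffices to consider the quadratic program

$$\text{minimize } f(x)=c^Tx+\tfrac12x^THx\quad\text{subject to } 0\le x\le\gamma e, \tag{1.2}$$

where $H$ is symmetric and $e=(1,\dots,1)^T\in\mathbf R^n$. We measure optimality by the projected gradient

$$\chi(x)=\|x-P[x-\nabla f(x)]\|,$$

where $P$ is the projection onto the feasible box. The barrier function is

$$\psi_\mu(x)=f(x)-\mu\sum_i\big(\ln x_i+\ln(\gamma-x_i)\big).$$

With $X=\mathrm{diag}(x)$ and the slacks eliminated, the primal-dual function of [4] is

$$F_\mu(x,\lambda^l,\lambda^u)=\begin{pmatrix}\nabla f(x)-\lambda^l+\lambda^u\\ X\lambda^l-\mu e\\ (\gamma I-X)\lambda^u-\mu e\end{pmatrix}.$$

We let $M$ be the norm of $[F_0']^{-1}$ at the solution. An interior point $x$ *passes the barrier test* if

$$\|F_\mu(x,\lambda^l,\lambda^u)\|\le\mu\quad\text{for some }\lambda^l,\lambda^u\ge0. \tag{1.3}$$

The methods we study are the following.

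**Assumptions I.** The method is deterministic, knows $n$, $\gamma$ and $c$, and may compute without limit. It learns about $H$ only through *steps*. For each step it chooses, using all earlier answers, a vector $v$, an index set $\mathcal I$, a diagonal matrix $D$ and a positive diagonal matrix $G$. It receives a vector $w$, together with $Hw$, of one of three kinds.

1. (Product) $w=v$.
2. (Newton step) $w$ vanishes outside $\mathcal I$ and $(H+D)_{\mathcal{II}}w_{\mathcal I}=v_{\mathcal I}$. If this matrix is singular, a nonzero null vector may be returned instead.
3. (Shifted step) $w$ vanishes outside $\mathcal I$ and is returned with a number $\sigma$ such that
$$(H+D+\sigma G)_{\mathcal{II}}w_{\mathcal I}=v_{\mathcal I},\quad (H+D+\sigma G)_{\mathcal{II}}\succeq0,\quad(\sigma,w^TGw)\in\Omega. \tag{1.4}$$
The method may specify any set $\Omega\subset\mathbf R^2$ for which an answer exists for every $H$.

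If several answers are correct, any of them may be given. After its last step the method returns a feasible point $\hat x$.

A primal-dual step and an active set step are Newton steps. A gradient evaluation or a conjugate gradient iteration costs one product. Suitable sets $\Omega$ give the global solution of a scaled trust region subproblem [13] or of a cubic regularization subproblem [17], or an eigenvector for the smallest eigenvalue. Thus exact definiteness tests and directions of most negative curvature each count as one step.

We prove four results under Assumptions I, for problems with $\|H\|\le1$. In the first three, the dimension is allowed to grow like the fourth power of the number of steps.

- Halving the initial error $R$ can require $\Omega((MR)^2)$ steps. This happens even when the problem has a single KKT point, satisfies the assumptions of [4], and has quadratic growth with an absolute constant.
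- Obtaining $\chi(x)\le\epsilon$ takes $\Theta(\Delta/\epsilon^2)$ steps in the worst case, where $\Delta$ bounds the initial gap in $f$.
- For small $\mu$, passing (1.3) takes $\Theta(\Delta_\mu/\mu)$ steps in the worst case, where $\Delta_\mu$ bounds the initial gap in $\psi_\mu$.
- Without shifted steps, a fixed accuracy can require $\Omega(n^{2/3})$ steps.

The second result separates constrained from unconstrained optimization. Without constraints, $O(\epsilon^{-3/2})$ shifted steps suffice for any function with a Lipschitz Hessian [17], and this order is optimal [5]. The same number of function evaluations suffices with convex constraints [6], but the subproblems of [6] retain the constraints. Methods whose subproblems need only linear algebra obtain the exponent $3/2$ for weaker tests, in which gradient components are scaled by their distance to a bound [10, 19]. Our result shows that under Assumptions I some such weakening is unavoidable. For $\chi$, gradient projection is optimal, even when $f$ is quadratic.

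**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for a coordinate vector, $e(A)=\sum_{i\in A}e_i$, and $u\vee v=uv^T+vu^T$. At an interior point, $S=\mathrm{diag}(\min\{x_i,\gamma-x_i\})$. We have not tried to make the numerical constants small.

## 2. Some Properties of a Family of Quadratic Programs

In this section $\gamma=1$ and $c=\frac12e-e_1$. We describe problems in which the first variable is driven to its upper bound and then drives a second group of variables to theirs, and so on.

Let $A_0=\{1\}$ and $a_0=1$. Let $A_1,B_1,\dots,A_\ell,B_\ell$ be nonempty index sets with $|A_k|\le8$ and $|B_k|\le4$, and let $\Pi$ be a collection of pairs of indices. All these sets and pairs are disjoint. Choose $a_k\in A_k$, $b_k\in B_k$ and $t_k\in[0,1/32]$, and put

$$\bar p_k=e(A_k)-64\,e(B_k),\qquad \bar r_k=e_{a_k}+t_ke_{b_k},\qquad\bar r_0=e_1 .$$

We call

$$\bar H=-\sum_{k=1}^{\ell}\bar p_k\vee\bar r_{k-1}+300\sum_{\{i,j\}\in\Pi}e_i\vee e_j \tag{2.1}$$

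a *chain matrix*. Let $\mathcal A=\bigcup_kA_k$, and let $\mathcal C$ consist of all indices in the $A_k$, the $B_k$ and the pairs. The absolute row sums of $\bar H$ are at most 300, so $\|\bar H\|\le300$.

For feasible $x$ we have $\bar r_k^Tx\ge x_{a_k}\ge0$ and $\bar p_k^Tx\le8$. Hence $\bar g(x)=c+\bar Hx$ satisfies

$$\bar g_i(x)\ge\tfrac14\quad(i\notin\mathcal A),\qquad \bar g_i(x)\le\tfrac12-x_{a_{k-1}}+64\sum_{j\in B_{k+1}}x_j\quad(i\in A_k), \tag{2.2}$$

with the conventions $x_{a_{-1}}=1$ and $B_{\ell+1}=\emptyset$. The consequences of (2.2) survive a perturbation.

**Lemma 2.1** *Let $H=\bar H+E$, where $E$ is symmetric and*

$$\|E\|\le\tfrac1{30},\qquad \sum_{j\in\mathcal A}|E_{ij}|\le\tfrac1{30}\quad\text{for all } i. \tag{2.3}$$

*Then $x^*=e(\mathcal A)$ is the only KKT point of (1.2), and the multipliers of its active bounds are at least $1/5$. For every feasible $x$,*

$$f(x)-f(x^*)\ge\tfrac16\|x-x^*\|^2, \tag{2.4}$$

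*and $\chi(x)\le10^{-4}$ implies $\|x-x^*\|\le7\chi(x)$.*

**Proof.** Let $z$ agree with $x$ outside $\mathcal A$ and vanish on $\mathcal A$. By (2.2) and (2.3),

$$\nabla_if(x)\ge\tfrac15+(Ez)_i\qquad(i\notin\mathcal A), \tag{2.5}$$

$$\nabla_if(x)\le0.54-x_{a_{k-1}}+129\|z\|\qquad(i\in A_k). \tag{2.6}$$

Taking $x=x^*$ shows that $x^*$ is a KKT point with the stated multipliers.

The $i$-th component of $x-P[x-\nabla f(x)]$ is $\chi_i=\min\{x_i,\max\{x_i-1,\nabla_if(x)\}\}$. For $i\notin\mathcal A$, (2.5) gives $\chi_i\ge z_i/5-|(Ez)_i|$. Therefore $\|z\|\le6\chi(x)$.

Suppose that $\chi(x)\le10^{-4}$. If $x_{a_{k-1}}\ge0.9$, then (2.6) gives $\nabla_if(x)<-1/4$ for $i\in A_k$. This forces $\chi_i=x_i-1$, and so $x_i\ge0.9$. By induction, $\chi_i=x_i-1$ throughout $\mathcal A$, and $\|x-x^*\|\le7\chi(x)$. In particular, the KKT point is unique.

To prove (2.4), integrate (2.5) along the segment from $x-z$ to $x$:

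$$f(x)-f(x-z)\ge\tfrac15\|z\|_1+\tfrac12z^TEz\ge\tfrac16\|z\|^2 .$$

Starting from $x-z$, now raise the variables in $A_0,A_1,\dots$ to 1, in this order. By (2.6), the partial derivative of the variable being raised stays below $-1/6$. Thus $f(x-z)-f(x^*)\ge\frac16\sum_{i\in\mathcal A}(1-x_i)^2$, and (2.4) follows. □

We will need to replace coordinate vectors by nearby vectors that are orthogonal to the answers already given. For this we use *volumetric spanners* [11]. By [2, Theorem 3.6], every finite family of vectors in $\mathbf R^m$ contains at most $3m$ members in terms of which each member can be expressed with a coefficient vector of norm at most 1.

**Lemma 2.2** *Let $W\subset\mathbf R^n$ be a subspace of dimension at most $m$, let $J$ be an index set, and let $q$ be a positive integer. There is $Y\subset J$ with $|Y|\le3mq$ such that, for each $j\in J\setminus Y$, some vector $u$ supported in $Y$ satisfies*

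$$e_j-u\perp W,\qquad\|u\|^2\le1/q,\qquad\|u\|_\infty\le1/q,\qquad\|u\|_1\le\sqrt{3m}. \tag{2.7}$$

**Proof.** Consider the rows, indexed by $J$, of a matrix whose columns span $W$. Remove a spanner, then a spanner of the remaining rows, and so on, $q$ times. Let $Y$ index the removed rows. Each remaining row has $q$ representations with disjoint supports of size at most $3m$ and coefficient norms at most 1. Take $u$ to be their average. □

We call $e_j-u$ a *substitute* for $e_j$, and $u$ its *tail*.

## 3. Concealing the Solution

We now build $H$ while the method runs, adding one link of the chain at each step. A shifted step presents two difficulties. Its shift $\sigma$ depends on the new link, and the semidefiniteness asserted in (1.4) must survive the addition of all later links.

**Theorem 3.1** *Let $T\ge1$ and $q\ge10^4$ be integers. Put $n_0=3(T+2)q$ and $K=\lceil32(q+3)^2\sqrt{n_0+1}\,\rceil$, and suppose that*

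$$n\ge q+1+(2T+3)(4n_0+K+2). \tag{3.1}$$

*Let a method satisfying Assumptions I take $T$ steps, with $\gamma=1$ and $c=\frac12e-e_1$. Then there are a symmetric matrix $H$, answers that are correct for $H$, and a chain matrix $\bar H$ with $\ell=2T$, $|A_k|=8$ for $k\ge1$, and $|\mathcal C|\le27T$, such that*

$$\|H\|\le300,\qquad He=0,\qquad\|H-\bar H\|\le2400/\sqrt q. \tag{3.2}$$

*Moreover, for each $j\in A_{T+1}\cup\dots\cup A_{2T}$ there is $u_j$, supported outside $\mathcal C$, with*

$$\|u_j\|\le1/\sqrt q,\qquad(e_j-u_j)^Te=(e_j-u_j)^T\hat x=0. \tag{3.3}$$

**Proof.** Put $H_0=0$, $J_0=\{1,\dots,q+1\}$ and $r_0=e_1-q^{-1}e(J_0\setminus\{1\})$. The other indices form the *pool*.

There are $2T$ rounds. Round $k\le T$ produces the answer $w_k$ to step $k$. The remaining rounds are run as products with $v=\hat x$. For a product we set $\mathcal I=\emptyset$. In round $k$, substitutes are taken with respect to

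$$W_k=\mathrm{span}\{e,w_1,\dots,w_{k-1}\},$$

which has dimension at most $T+2$. Each round has four parts.

*Part 1: Preparing the pool.* Suppose that the step is a Newton step and that $D_{ii}=0$ for some pool index $i\in\mathcal I$. Delete $i$ from the pool and treat the step as a product with $v=e_i$. Column $i$ of $H$ will be zero, so $e_i$ is a valid null vector.

Suppose instead that the step is a shifted step. Write $d_i(\sigma)=D_{ii}+\sigma G_{ii}$, and define $\sigma_i$ by $d_i(\sigma_i)=300$. If fewer than $2n_0+2$ pool indices lie in $\mathcal I$, delete them from the pool. Otherwise delete the $2n_0+2$ of them with the largest $\sigma_i$, and split these into two equal sets. Lemma 2.2 gives a substitute supported in each set. Normalize these substitutes to unit vectors $y,y'$, put the corresponding pair of indices in $\Pi$, and add $300\,y\vee y'$ to the matrix.

No other term will involve the deleted indices, so $y-y'$ is an eigenvector with eigenvalue $-300$. By (1.4), any answer must then have $d_i(\sigma)\ge300$ for one of these indices. Because their $\sigma_i$ were the largest, in both cases the answer will satisfy

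$$d_j(\sigma)\ge300\qquad(j\in\mathcal P_k\cap\mathcal I), \tag{3.4}$$

where $\mathcal P_k$ is the pool at the end of Part 1.

*Part 2: Choosing a block.* Take from the pool a set $J_k$ of $2n_0+K$ indices that is either disjoint from $\mathcal I$ or contained in $\mathcal I$. If $J_k\subset\mathcal I$ and the step is a Newton step, we also require the numbers $d_i=D_{ii}$ to have one sign on $J_k$. There are at most three classes of indices, and each round uses at most $4n_0+K+2$ indices, so (3.1) makes this possible.

Apply Lemma 2.2 to $J_k$ to obtain $Y$, and to $J_k\setminus Y$ to obtain $Y'$. Fix $K$ *candidates* in $J_k\setminus(Y\cup Y')$. Each candidate $j$ has a substitute $g_j$ with tail in $Y$ and a substitute $g_j'$ with tail in $Y'$.

Let $\Phi(\sigma)$ be diagonal, with entries $1/d_i$ on $J_k\cap\mathcal I$ and zero elsewhere. Put $v(\sigma)=\Phi(\sigma)v$, except that $v(\sigma)=v$ for a product. These quantities depend on $\sigma$ only for a shifted step with $J_k\subset\mathcal I$. In that case (3.4) allows us to restrict attention to $\sigma\ge\bar\sigma=\max_{i\in J_k}\sigma_i$.

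*Part 3: Choosing a link that works for every $\sigma$.* Let $\eta_j(\sigma)=g_j'^Tv(\sigma)$. Let $Z(\sigma)$ consist of the $q+3$ candidates with the largest $|\eta_j(\sigma)|$, with ties broken by index.

Each function $\eta_i\pm\eta_j$ is rational, has no pole for $\sigma\ge\bar\sigma$, and has a numerator of degree at most $n_0+1$. The zeros of those functions that do not vanish identically divide the range of $\sigma$ into at most $2K^2(n_0+1)$ points and intervals. On each of them $Z(\sigma)$ is constant.

A random set of 12 candidates meets a given set of size $q+3$ in four or more elements with probability at most $\binom{12}{4}((q+3)/K)^4$. Since $990(n_0+1)(q+3)^4<K^2$, there is a set of 12 candidates that meets *every* $Z(\sigma)$ in at most three elements.

We split this set into $A_k$ and $B_k$, of sizes 8 and 4, so that for every $\sigma$ there are $a\in A_k$, $b\in B_k$ and $t$ with

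$$a,b\notin Z(\sigma),\qquad\Phi_{aa}(\sigma)=64\,t\,\Phi_{bb}(\sigma),\qquad0\le t\le\tfrac1{32}. \tag{3.5}$$

If $\Phi=0$, any split works with $t=0$. For a Newton step, let $B_k$ contain the four indices with the smallest $|d_i|$.

For a shifted step, let $A'$ contain the four indices with the largest $d_i(\bar\sigma)$. Among the other eight, let $A''$ contain the four with the largest $G_{ii}$. Put $A_k=A'\cup A''$. Given $\sigma$, choose $a'\in A'$, $a''\in A''$ and $b\in B_k$ outside $Z(\sigma)$. Then

$$0<d_b(\sigma)=d_b(\bar\sigma)+(\sigma-\bar\sigma)G_{bb}\le d_{a'}(\sigma)+d_{a''}(\sigma).$$

Hence $d_b\le2d_a$ for $a=a'$ or $a=a''$, which gives (3.5).

*Part 4: Answering the step.* Define

$$p_k=\sum_{j\in A_k}g_j-64\sum_{j\in B_k}g_j .$$

Let $H_k$ be $H_{k-1}-p_k\vee r_{k-1}$, plus the term from Part 1 if there is one. Give any answer $w_k$, with its shift $\sigma$, that is correct for $H_k$. On $J_k$ we have $H_kw_k=-(r_{k-1}^Tw_k)p_k$. Consequently,

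$$w_k\text{ agrees on }J_k\text{ with a linear combination of }v(\sigma)\text{ and }\Phi(\sigma)p_k. \tag{3.6}$$

Take $a_k=a$, $b_k=b$ and $t_k=t$ from (3.5). Let $Z_0$ consist of $q$ elements of $Z(\sigma)\setminus(A_k\cup B_k)$, and set

$$r_k=g_a'+tg_b'+\sum_{j\in Z_0}\tau_jg_j',\qquad\tau_j=-\frac{\eta_a+t\eta_b}{q\,\eta_j},$$

with $\tau_j=0$ if the numerator vanishes. Since $|\eta_j|\ge\max\{|\eta_a|,|\eta_b|\}$, we have $|\tau_j|\le2/q$. By construction, $r_k^Tv(\sigma)=0$. The supports of $r_k$ and $p_k$ can meet only at $a$ and $b$, so (3.5) gives

$$r_k^T\Phi(\sigma)p_k=0. \tag{3.7}$$

By (3.6), $r_k$ is orthogonal to $w_k$, as well as to $W_k$. This ends the round. We put $H=H_{2T}$, and let $\bar H$ be the chain matrix defined by the sets and numbers chosen above.

*Estimates.* Let $\delta=1/\sqrt q$. Then $\|p_k-\bar p_k\|\le264\delta$ and $\|r_k-\bar r_k\|\le6\delta$. Hence $\|p_k\|\,\|r_{k-1}\|\le150$ and $\|p_kr_{k-1}^T-\bar p_k\bar r_{k-1}^T\|\le1200\delta$. Each term from Part 1 has norm 300 and lies within $1200\delta$ of its counterpart in (2.1).

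The blocks $J_k$ and the sets used in Part 1 are all disjoint. This gives the norm bounds in (3.2), and also $\|H-H_k\|\le300$. All the vectors used to form $H$ are orthogonal to $e$, so $He=0$. For $k>T$ we also include $\hat x$ in $W_k$, which preserves the dimension bound, and the substitutes $g_j$ then give (3.3).

*Correctness of the answers.* Every vector occurring in $H-H_k$ is orthogonal to $w_k$. Thus $Hw_k=H_kw_k$, and only the semidefiniteness in (1.4) remains to be checked.

Let step $k$ be a shifted step, put $\tilde D=D+\sigma G$, and let $z$ be supported in $\mathcal I$. Write $z=z_1+z_2$, where

$$z_2=z|_{\mathcal P_k}-\alpha\Phi p_k$$

and $\alpha$ is chosen so that $p_k^Tz_2=0$. This is possible because either $p_k^T\Phi p_k>0$, or $J_k\cap\mathcal I=\emptyset$ and $\alpha=0$ will do.

Then $H_kz_2=0$ and $z_1^T\tilde Dz_2=\alpha p_k^Tz_2=0$. By (3.7), we also have $(H-H_k)z_1=0$. Therefore

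$$z^T(H+\tilde D)z=z_1^T(H_k+\tilde D)z_1+z_2^T(\tilde D+H-H_k)z_2 .$$

The first term is nonnegative because the answer was correct for $H_k$. The second is nonnegative by (3.4) and $\|H-H_k\|\le300$. □

## 4. Reducing the Error and Solving the Barrier Problem

We can now prove the main result. The initial error and gap are measured from $x=0$, although the method may work at any points it likes.

**Theorem 4.1** *There is an absolute constant $C_1$ with the following property. Let $T\ge1$, $n\ge C_1T^4$ and $\gamma>0$, and let a method satisfy Assumptions I. Then there are a problem (1.2) with $\|H\|\le1$ and correct answers to the first $T$ steps such that:*

*(i) The problem has a unique KKT point $x^*$. It is a vertex, and the multipliers of its active bounds are at least $\gamma/1500$. Every feasible $x$ satisfies $f(x)-f(x^*)\ge\|x-x^*\|^2/1800$.*

*(ii) $R=\|x^*\|=\gamma\sqrt{16T+1}$ and $f(0)-f(x^*)\le9\gamma^2T$. If $\gamma\le1$, then $M\le C_1/\gamma$.*

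*(iii) The point returned after $T$ steps satisfies*

$$\|\hat x-x^*\|>R/2,\qquad\chi(\hat x)>\gamma/C_1 .$$

**Proof.** Assumptions I are invariant under rescaling of $x$ and $f$. We may therefore apply Theorem 3.1 in its own units, and afterwards replace $(H,c,x)$ by $(H/300,\gamma c/300,\gamma x)$.

Take $q=10^{19}T$, so that (3.1) holds for $n\ge C_1T^4$ if $C_1$ is large. With $\mu_0=10^{-5}$ and $E=H-\bar H$, we have

$$\|E\|\sqrt{|\mathcal C|}\le\mu_0/2. \tag{4.1}$$

Thus (2.3) holds, and Lemma 2.1 gives (i). The value of $R$ follows from $|\mathcal A|=16T+1$. Before scaling, $c^Tx^*>0$, so $f(0)-f(x^*)\le150|\mathcal A|$. This gives the bound on the gap.

To bound $M$, consider a linear system with matrix $F_0'$ at the solution. The complementarity rows of the active bounds determine the change in $x$, by division by the multipliers. The rows of the inactive bounds determine the changes in their multipliers, by division by $\gamma$. The first block then determines the remaining unknowns. Hence $M\le C_1/\gamma$.

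For (iii), work in the unscaled variables, and let $y$ be the sum of the $8T$ vectors $e_j-u_j$ in (3.3). Then $y^T(x^*-\hat x)=8T$ and $\|y\|\le\sqrt{8T}+8T/\sqrt q\le3\sqrt T$. Therefore

$$\|\hat x-x^*\|\ge\tfrac83\sqrt T>\tfrac12\sqrt{16T+1}.$$

Lemma 2.1 now implies that $\chi(\hat x)>10^{-4}$. Scaling multiplies the size of each component of the projected gradient by at least $\gamma/300$. □

These problems satisfy all the assumptions of [4]; the second order condition holds trivially at a strictly complementary vertex. The distance $R$ can be made as small as we please by decreasing $\gamma$. Nevertheless, for $\gamma\le1$ the error has not been halved after $T\ge(MR)^2/(17C_1^2)$ steps.

Next, given $\Delta$ and $\epsilon$, take $\gamma=C_1\epsilon$ and $T=\lfloor\Delta/(9\gamma^2)\rfloor$. This gives the lower bound $\Omega(\Delta/\epsilon^2)$ for obtaining $\chi\le\epsilon$.

The same problems show that a single barrier problem can be just as expensive.

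**Theorem 4.2** *In Theorem 4.1, let $\gamma\le1$ and $\mu=\gamma^2/(3\cdot10^7)$. Then $\hat x$ does not pass the barrier test (1.3). There is an interior point $x_0$, independent of $H$, with*

$$\psi_\mu(x_0)-\inf\psi_\mu\le C_2T\mu,$$

*where $C_2$ is an absolute constant.*

**Proof.** In the unscaled variables the barrier parameter is $\mu_0$. Since $\gamma\le1$, passing the scaled test implies passing the unscaled one. We therefore work in these variables.

Let $\omega(t)=t/2-\mu_0\ln t-\mu_0\ln(1-t)$, and let $\xi$ be its minimizer. Then

$$t(1-t)\,\omega'(t)=\tfrac12(t-\xi)(\xi'-t),$$

where $\xi\xi'=2\mu_0$ and $(1-\xi)(\xi'-1)=2\mu_0$. It follows that

$$\xi\le2\mu_0,\qquad\min\{t,1-t\}\,|\omega'(t)|\ge\mu_0|t-\xi|. \tag{4.2}$$

Put $x_0=\xi e$ and $y=x-x_0$. Using $He=0$, $\omega''\ge8\mu_0$ and (4.1), we obtain

$$\psi_{\mu_0}(x)-\psi_{\mu_0}(x_0)\ge4\mu_0\|y\|^2-y_1+\tfrac12y^T(\bar H+E)y\ge-1-150|\mathcal C|.$$

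This proves the bound on the gap.

Suppose now that $x$ passes the test. Then $\|S\nabla\psi_{\mu_0}(x)\|\le2\mu_0$, and for all $i$,

$$x_i\nabla_if(x)\le3\mu_0,\qquad-(1-x_i)\nabla_if(x)\le3\mu_0. \tag{4.3}$$

Let $\zeta$ be the norm of the part of $y$ outside $\mathcal C$. For $i\notin\mathcal C$ we have $\nabla_i\psi_{\mu_0}(x)=\omega'(x_i)+(Ey)_i$. By (4.2) and (4.1),

$$\mu_0\zeta\le2\mu_0+\|Ey\|,\qquad\|Ey\|\le\tfrac12\mu_0(1+\zeta).$$

Hence $\zeta\le5$ and $\|Ey\|\le3\mu_0$. Since $\nabla f(x)=\bar g(x)-\xi\bar He+Ey$, we conclude that $|\nabla_if(x)-\bar g_i(x)|\le603\mu_0<0.01$.

By (2.2) and (4.3), $x_i\le13\mu_0$ for $i\notin\mathcal A$. Therefore $\nabla_if(x)\le0.55-x_{a_{k-1}}$ for $i\in A_k$, and induction using (4.3) gives $x_i\ge0.9$ on $\mathcal A$. For $j\in A_{2T}$ we then have

$$(e_j-u_j)^Tx=(e_j-u_j)^Ty\ge0.9-2\mu_0-5/\sqrt q>0 .$$

By (3.3), $x\ne\hat x$. □

## 5. Methods that Attain the Bounds

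Two known strategies show that the orders $\Delta/\epsilon^2$ and $\Delta_\mu/\mu$ are exact. We include the short arguments because the stopping tests must match ours.

**Strategy 1:** (Gradient projection.)

Set $x^+=P[x-\nabla f(x)]$. When $\|H\|\le1$ we have $f(x^+)\le f(x)-\chi(x)^2/2$. A point with $\chi\le\epsilon$ is therefore found with at most $2\Delta/\epsilon^2+1$ products.

**Strategy 2:** (Trust region steps on the barrier function, after Ye [20].)

Let $d$ minimize $\nabla\psi_\mu(x)^Td+\frac12d^THd$ subject to $\|S^{-1}d\|\le\beta=1/15$, and set $x^+=x+d$. This is one shifted step, with

$$(H+\sigma S^{-2})d=-\nabla\psi_\mu(x),\qquad\sigma\ge0,$$

and the model decreases by at least $\sigma\beta^2/2$. Since $u-\ln(1+u)\le u^2$ for $|u|\le1/2$, the error in linearizing the logarithms is at most $2\mu\beta^2$. Thus $\sigma\ge6\mu$ implies that $\psi_\mu$ decreases by at least $\mu\beta^2$.

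Suppose that $\sigma<6\mu$. The change in the gradient of the logarithmic terms, multiplied by $S$, has norm at most $4\mu\beta$. Hence $\|S\nabla\psi_\mu(x^+)\|\le10\mu\beta$, and $\|S^+\nabla\psi_\mu(x^+)\|\le\mu$. For each variable, set the multiplier of the farther bound equal to $\mu$ divided by its slack. Choose the other multiplier so that the first block of $F_\mu$ vanishes. These multipliers are nonnegative and satisfy (1.3).

At most $225\Delta_\mu/\mu+2$ steps are therefore needed.

## 6. The Number of Variables

Suppose that $\gamma=1$, $\|H\|\le1$ and $\|c\|_\infty\le1$. If $H$ is positive semidefinite, path following reduces $\chi$ to any fixed tolerance with $O(\sqrt n\log n)$ products and Newton steps [16]. We now show that this bound fails without convexity. To save variables, we let different links share the indices that carry their tails.

**Theorem 6.1** *There is an absolute constant $C_3$ with the following property. Let $n\ge C_3(T+1)^{3/2}$, and let a method satisfying Assumptions I take $T$ steps, none of them shifted. Then there are a problem (1.2) with $\gamma=1$, $\|H\|\le1$, $\|c\|_\infty\le1$ and property (i) of Theorem 4.1, and correct answers to the steps, such that $\chi(\hat x)>1/C_3$.*

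**Proof.** We again work in the units of Section 2. Put $\ell=T+1$, $m=8\ell$, $q=\lfloor n/(96m)\rfloor$, $H_0=0$ and $r_0=e_1$. Round $\ell$ is a product with $v=\hat x$. Let $\delta$ be a small absolute constant, fixed below, and take $C_3$ large in terms of $\delta$. In particular, $4/q\le\delta$.

Each round creates four tails. The *load* of an index $i$ is the sum of $|u_i|$ over the tails created so far. An index is *available* if its load is at most $\delta/2$ and it has not been used as an $a_k$ or $b_k$. Tails will be supported on available indices, so no load ever exceeds $\delta$. By (2.7), at most $2\ell+1+8\ell\sqrt{3m}/\delta\le n/2$ indices become unavailable.

*The construction in round $k$.* Suppose first that the step is a Newton step and that more than $2\ell$ available indices in $\mathcal I$ have $D_{ii}=0$. Choose a nonzero vector supported on these indices and orthogonal to all earlier $p_j$ and $r_j$. Treat the step as a product with this vector. It will be a valid null vector.

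For any other Newton step, choose a set $J$ of at least $n/8$ available indices that is either disjoint from $\mathcal I$, or contained in $\mathcal I$ with all $D_{ii}$ nonzero and of one sign. Let $\Phi$ be diagonal, with entries $1/D_{ii}$ on $J\cap\mathcal I$ and zero elsewhere, and put $v'=\Phi v$. For a product, let $J$ be the available set, $\Phi=0$ and $v'=v$.

Let $W$ be spanned by $v'$, the earlier answers, the earlier tails, and the vectors $\Phi p_j$ and $\Phi r_j$ with $j<k$. Then $\dim W\le m$. Two applications of Lemma 2.2 give disjoint sets $Y,Y'\subset J$ and at least $n/16$ candidates, each with substitutes $g_j$ and $g_j'$ as in Section 3.

Choose two candidates $a,b$ by the rule given below, labelled so that $|\Phi_{aa}|\le|\Phi_{bb}|$. Choose $t\in[0,1/64]$ with $\Phi_{aa}=64t\Phi_{bb}$, and put

$$p_k=g_a-64g_b,\qquad r_k=g_a'+tg_b',\qquad H_k=H_{k-1}-p_k\vee r_{k-1}.$$

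Give an answer $w_k$ that is correct for $H_k$. On $J$ it agrees with an element of $W+\mathrm{span}\{\Phi p_k\}$, and $r_k$ is orthogonal to this space. Thus $r_k\perp w_k$, and all answers remain correct for $H=H_\ell$. The associated chain matrix has $A_k=\{a\}$, $B_k=\{b\}$ and $\Pi=\emptyset$.

*The choice of $a$ and $b$.* For each tail $u$, let $s_u$ be the sum of $|u_i|$ over the indices chosen so far as an $a_k$ or $b_k$. A new tail has $s_u=0$. We use the standard exponential potential $\Psi=\sum_u\exp(qs_u)$.

By (2.7) and Markov's inequality, at least half of the candidates $j$ satisfy

$$\sum_u\exp(qs_u)|u_j|\le32\sqrt{3m}\,\Psi/n .$$

Choose $a$ and $b$ among them. Since $\exp(\tau)\le1+4\tau$ on $[0,2]$, the round increases $\Psi$ to at most $(1+256q\sqrt{3m}/n)\Psi+4$. At the end, every tail therefore has

$$s_u\le\frac{\ln(4\ell)}{q}+\frac{256\,\ell\sqrt{3m}}{n}\le\delta. \tag{6.1}$$

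*The size of the perturbation.* Let $U$ be the matrix whose columns are the $4\ell$ tails. If $u$ is the tail of a substitute for $e_j$, and $\tilde u$ is a tail from an earlier round, then $\tilde u\in W$ gives $u^T\tilde u=\tilde u_j$.

Consider the row of $U^TU$ that belongs to $u$. In absolute value, the entries from the same round sum to at most $4/q$. Those from earlier rounds sum to at most the load of $j$, and those from later rounds to at most $2s_u$. Hence $\|U\|^2\le4\delta$. The load bound gives $\|U\|_\infty\le\delta$. By (6.1), $\|U^Ty\|_\infty\le\delta$ whenever $y$ is supported in $\mathcal A$ and $\|y\|_\infty\le1$.

Expanding the links gives

$$E=H-\bar H=UN+N^TU^T+UN'U^T,$$

where the absolute row and column sums of $N$ and $N'$ are bounded by an absolute constant. Therefore $\|E\|=O(\sqrt\delta)$, and $\|Ey\|_\infty=O(\delta)$ for $y$ as above. We fix $\delta$ so small that (2.3) holds. Since $\|\bar H\|\le130$ here, we also have $\|H\|\le300$.

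Finally, the substitute $g_a$ of the last round satisfies $g_a^T\hat x=0$, $g_a^Tx^*=1$ and $\|g_a\|\le2$. Thus $\|\hat x-x^*\|\ge1/2$, and Lemma 2.1 gives $\chi(\hat x)>10^{-4}$. Dividing $f$ by 300 completes the proof. □

## 7. Final Remarks

The idea of completing a matrix orthogonally to earlier queries goes back to Nemirovsky [15], and chains that reveal one coordinate at a time are standard in lower bounds; see [5]. In [5] the chain is concealed by the nonlinearity of the objective. Here the objective is quadratic, the bounds supply all the nonlinearity, and the chain must also be concealed from exact solves and global curvature information.

Other negative results are of a different kind. The bounds of [1] concern methods that follow a central path. The examples of [7] concern particular methods on unconstrained functions. The CLS-completeness of finding a KKT point of a box constrained quadratic program [8] applies with full access to $H$, but it is a conditional statement about very high accuracy. Our bounds are unconditional within Assumptions I and give the exact orders in $\epsilon$ and $\mu$.

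The restrictions in Assumptions I are essential to our proofs. We have not treated randomized methods, non-diagonal shifts, or methods that read all entries of $H$ at no cost. Nor do we count an inequality constrained subproblem as one step, since for (1.2) it could be the problem itself. Finally, $n$ products determine $H$, so in the setting of Theorem 6.1 the true worst-case order lies between $n^{2/3}$ and $n$. We have not determined it.
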